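# Rank reversal in the best–worst method: an analytical characterization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-criteria decision-making; Best–worst method (BWM); Multiple optimal solutions; Rank reversal

## Abstract

The nonlinear best–worst method (BWM) can have multiple optimal solutions. This study asks whether one of them can be selected so that the ranking of two criteria survives the addition or deletion of others, with the best and worst criteria and all remaining judgments fixed. First, we show that the secondary objective function of Wu et al. ranks the other criteria by the difference $a_{jW}-a_{Bj}$ and never reverses them. Second, we determine the rankings of all rank-preserving selections on an arbitrary scale. On the 1–9 scale, none contradicts the difference ranking when the optimal deviation is at most 1. Third, for real-valued judgments, we classify the real-analytic deviation measures for which a min–max BWM can avoid rank reversal. For the deviation $|\tilde a-a|/a^{\gamma}$ with $0\le\gamma\le1$, this is possible exactly when $\gamma\in\{0,1/2,1\}$. With three or more consistently compared reference criteria, it is impossible for every such measure. These impossibility results hold arbitrarily close to full consistency. Finally, examples on the 1–9 scale show that both the linear BWM and the ranking by interval centers exhibit rank reversal.

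## 1. Introduction

In multi-criteria decision-making (MCDM), the list of criteria is often revised during the analysis. A decision-maker (DM) who adds a criterion, without changing any earlier judgment, expects the existing criteria to keep their order. A failure of this expectation is called rank reversal. It has been debated since Belton and Gear [1] observed it for alternatives in the Analytic Hierarchy Process; see [2] for a survey.

The best–worst method (BWM) of Rezaei [3] compares every criterion with two references, the best and the worst, and minimizes the largest absolute deviation from these judgments. Since the optimal solution need not be unique, Rezaei [4] proposed interval weights and a linear model. Multiplicative [5] and Euclidean [6] models followed. Wu et al. [7] solved the nonlinear model analytically and selected a unique solution through a secondary objective function. Ratandhara and Kumar [8] extended their framework to other scales and to several DMs. For complete matrices, Anholcer and Fülöp [9] had earlier selected a Pareto-efficient min–max solution by repeated minimization.

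Existing studies of rankings mostly ask whether the weights respect the ordinal judgments within one fixed comparison system [10–12]. To our knowledge, it has not been asked whether optimal BWM solutions can be selected coherently across systems with different criteria. The analytical solution in [7] makes this question pressing. It shows that the most inconsistent criteria control the modified best-to-worst value, so one new criterion can shift the optimal range of every weight. Three issues arise.

- Does any selection from the optimal solutions avoid rank reversal?
- If so, how much freedom remains in the ranking?
- Which features of the BWM make this possible: its deviation measure, its two references, or its min–max objective?

The contributions of this study are as follows.

- We show that the secondary objective function of [7] ranks the non-reference criteria by $a_{jW}-a_{Bj}$ (Theorem 1). The formula behind this is a rewriting of [7, Theorem 6].
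- We characterize the rankings of all rank-preserving selections on any scale (Theorem 2). We then give explicit conditions under which the difference ranking is forced (Theorem 3).
- For real-valued judgments and real-analytic deviation measures, we give a necessary and sufficient condition for a min–max BWM to avoid rank reversal (Theorem 4).
- For real-valued judgments, we prove that rank reversal is unavoidable with three or more consistently compared references (Theorem 5). It also occurs when the maximum is replaced by a sum of $\nu$-th powers, $1<\nu<\infty$ (Theorem 6).

Some ideas come from other areas. The difference score resembles the best-minus-worst counts of best–worst scaling [13], which uses different data. Deriving a difference scale from a transitivity or closure condition is a classical theme of measurement theory [14,15]. Our pairwise comparison of criteria is akin to minimax regret, whose dependence on irrelevant alternatives is well known [16]. Our contribution is to show that optimality in the BWM enforces such comparisons, and to determine the consequences.

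Section 2 reviews the models. Section 3 contains the results and their proofs, Section 4 gives examples and a comparison, and Section 5 concludes.

## 2. Best–worst method

### 2.1. Nonlinear best–worst method

Let $c_B$ and $c_W$ be the best and worst criteria, and fix their comparison value $a_{BW}\ge1$. We call the other criteria *ordinary*. An ordinary criterion $c_j$ has a judgment pair
$$p_j=(a_j,b_j)=(a_{Bj},a_{jW})\in S^2,$$
where $S\subseteq[1,\infty)$ is the scale. For positive weights, write
$$t=w_B/w_W,\qquad x_j=w_j/w_W,\qquad y_j=w_B/w_j=t/x_j .$$
The nonlinear BWM [3] is
$$\xi^*=\min_{t,\,x_j>0}\ \max\Big\{|t-a_{BW}|,\ \max_j|x_j-b_j|,\ \max_j|y_j-a_j|\Big\}.\tag{1}$$
The weights are recovered by normalization, which does not affect their order.

### 2.2. Optimal solutions and the secondary objective function

For $p=(a,b)$ and $\xi\ge0$, put
$$T_0(\xi)=[a_{BW}-\xi,\ a_{BW}+\xi],\qquad T_p(\xi)=[(a-\xi)_+(b-\xi)_+,\ (a+\xi)(b+\xi)],$$
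where $u_+=\max\{u,0\}$. The following description is essentially that of [7].

**Proposition 1.** *The value $\xi^*$ is the least $\xi$ for which $T_0(\xi)$ and all $T_{p_j}(\xi)$ have a common point. At $\xi^*$ the common point $t$ is unique, and $t\ge1$. The optimal solutions are obtained by choosing independently*
$$x_j\in I_j=\{x>0:\ |x-b_j|\le\xi^*,\ |t/x-a_j|\le\xi^*\}.$$

**Proof.** A positive $t$ belongs to $T_p(\xi)$ exactly when $t=xy$ for some positive $x,y$ within $\xi$ of $b,a$, respectively. All endpoints are continuous in $\xi$, and all upper endpoints are at least 1. At the least feasible $\xi$, the largest lower endpoint therefore equals the smallest upper endpoint. For fixed $t$, the constraints on different criteria are independent. □

Let $\xi_p$ be the optimal value when $p=(a,b)$ is the only ordinary criterion. By [7, Theorem 2],
$$\xi_p=\tfrac12\left|a+b+1-\sqrt{(a+b+1)^2-4(ab-a_{BW})}\right|.$$
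The optimally modified pair is $\tilde p=(a\mp\xi_p,\ b\mp\xi_p)$, and its product is $a_{BW}\pm\xi_p$. The upper signs apply when $ab>a_{BW}$. Every system containing $p$ has $\xi^*\ge\xi_p$.

The secondary objective function of [7] keeps the optimal $t$ and solves, for each $j$,
$$\min_{x}\ \max\{|x-b_j|,\ |t/x-a_j|\}.\tag{2}$$
The formulation in [7] also requires modified judgments to be at least 1, that is, $1\le x\le t$. We treat both versions in Theorem 1. Elsewhere, optimality refers to models without these extra bounds, as in [3].

### 2.3. A linear model of the BWM

The linear BWM [4] minimizes $\xi^L$ subject to $\sum w=1$, $w\ge0$, and
$$|w_B-a_{BW}w_W|\le\xi^L,\qquad |w_B-a_jw_j|\le\xi^L,\qquad |w_j-b_jw_W|\le\xi^L\quad\forall j.\tag{3}$$

## 3. An analytical framework for rank reversal

### 3.1. The difference rule

We identify an ordinary criterion with its judgment pair. Thus criteria with identical judgments receive identical weights, and repetitions affect only the normalization. A *system* is a finite nonempty subset of $S^2$, and a *subsystem* is obtained by deleting ordinary criteria.

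**Definition 1.** An *optimal rule* assigns an optimal solution to every system. It has a *rank reversal* if two criteria are strictly ordered in one way in a system and in the opposite way in a subsystem. It is *rank-preserving* if the order of any two ordinary criteria, including ties, is the same in a system and in every subsystem containing them.

Any three pairs lie in a common system. Hence an optimal rule is rank-preserving exactly when it ranks the ordinary criteria of every system by one weak order (a complete and transitive relation) $\succeq$ on $S^2$. We call this order its *ranking*. Put $d(p)=b-a$ for $p=(a,b)$, and $d_j=d(p_j)$.

**Theorem 1.** *(1) Model (2) has the unique solution*
$$x_j=\frac{d_j+\sqrt{d_j^2+4t}}{2}.\tag{4}$$
*This defines a rank-preserving optimal rule, under which $w_j\ge w_k$ if and only if $d_j\ge d_k$.*

*(2) Suppose that no judgment exceeds $a_{BW}$. Under the bounds $1\le x\le t$, the solution is (4) truncated to $[1,t]$. It is optimal for (1) and has no rank reversal among any criteria, including $c_B$ and $c_W$.*

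**Proof.** (1) The value (4) is the unique positive solution of $x-b_j=t/x-a_j$. At this point the two signed deviations are equal, and they move in opposite directions when $x$ changes. So (4) is the unique minimizer of (2), and it belongs to the nonempty set $I_j$. It is strictly increasing in $d_j$, and $t$ is common to all criteria.

(2) The objective of (2) is the maximum of two strictly quasiconvex functions. It therefore increases strictly on moving away from (4), and its minimizer on $[1,t]$ is the truncated value. Since $a_j-\xi^*$ and $b_j-\xi^*$ are at most $a_{BW}-\xi^*\le t$, we have $\inf I_j\le t$ and $\sup I_j\ge1$. Thus $I_j$ meets $[1,t]$ and contains the truncated value. Truncation is nondecreasing and gives $w_W\le w_j\le w_B$. □

We call (4) the *difference rule*. Its weights depend on the whole system through $t$, but its ranking does not.

### 3.2. Rankings forced by optimality

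The next two propositions are needed for general deviation measures.

**Definition 2.** A *deviation function* is a real-analytic function $s(x,u)$ on $(0,\infty)^2$ with $\partial s/\partial x>0$, $\partial s/\partial u<0$ and $s(u,u)=0$. Here $x$ is a weight ratio and $u$ is a judgment. The *$s$-model* is
$$\xi^*=\min_{t,\,x_j>0}\ \max\Big\{|s(t,a_{BW})|,\ \max_j|s(x_j,b_j)|,\ \max_j|s(y_j,a_j)|\Big\}.\tag{5}$$

Model (1) has $s=x-u$. The multiplicative BWM [5] is equivalent to $s=\log(x/u)$. Definition 1 applies unchanged.

The minimum in (5) is attained. To see this, let $K$ be the largest judgment and fix a feasible deviation level. Each criterion admits an interval of values of $t$ containing $a_jb_j$, and the remaining constraint admits an interval containing $a_{BW}$. So $t$ can be moved into $[1,K^2]$. Each $x_j$ can then be chosen between $b_j$ and $t/a_j$. The minimization is thus restricted to a compact set.

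For judgments $u,v$, let their *balance point* $z$ be the unique solution of $s(z,u)+s(z,v)=0$, and define
$$M(u,v)=s(z,v)=-s(z,u).$$
Thus $|M(u,v)|$ is the least deviation with which one ratio can fit both judgments. The function $M$ is antisymmetric. By the implicit function theorem it is analytic, with partial derivatives $M_1>0>M_2$. For model (1), $M(u,v)=(u-v)/2$.

For any positive $x,x'$,
$$\begin{aligned}x\ge x'&\ \Longrightarrow\ M(u,v)\ge\min\{-s(x,u),\,s(x',v)\},\\ x\le x'&\ \Longrightarrow\ M(u,v)\le\max\{-s(x,u),\,s(x',v)\},\end{aligned}\tag{6}$$
with strict inequalities if $x\ne x'$. Indeed, in the first case $z\le x$ or $z\ge x'$, and in the second $z\ge x$ or $z\le x'$.

Throughout, write $p=(a,b)$ and $q=(a',b')$. We say that $p$ *dominates* $q$ if $a\le a'$ and $b\ge b'$, and *strictly dominates* $q$ if both inequalities are strict. Fix a system and an optimal $t$, and let $I_p$ be the interval of optimal values of $x_p$.

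**Proposition 2.** *If $\inf I_p\ge\sup I_q$, then:*

*(1) $M(b,b')\ge M(a,a')$;*

*(2) $p$ dominates $q$, or $\max\{M(b,b'),M(a',a)\}\ge\xi^*$.*

*If $\inf I_p>\sup I_q$, these inequalities and the dominance are strict.*

**Proof.** Take $x_p=\inf I_p$ and $x_q=\sup I_q$. Both are positive and finite, hence attained, and $y_p\le y_q$. Since $x_p$ cannot be lowered, $s(x_p,b)=-\xi^*$ or $s(y_p,a)=\xi^*$. Since $x_q$ cannot be raised, $s(x_q,b')=\xi^*$ or $s(y_q,a')=-\xi^*$. There are four cases.

(I) $s(x_p,b)=-\xi^*$ and $s(x_q,b')=\xi^*$. By (6), $M(b,b')\ge\xi^*\ge M(a,a')$.

(II) $s(y_p,a)=\xi^*$ and $s(y_q,a')=-\xi^*$. By (6), $M(a',a)\ge\xi^*\ge M(b',b)$. Antisymmetry gives (1).

(III) $s(x_p,b)=s(y_q,a')=-\xi^*$. Then $s(x_p,b')\ge s(x_q,b')\ge s(x_p,b)$, so $b'\le b$. Likewise $s(y_q,a)\ge s(y_p,a)\ge s(y_q,a')$, so $a\le a'$.

(IV) $s(y_p,a)=s(x_q,b')=\xi^*$. Then $s(y_p,a')\le s(y_q,a')\le s(y_p,a)$ and $s(x_q,b)\le s(x_p,b)\le s(x_q,b')$. Again $a\le a'$ and $b'\le b$.

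In (III) and (IV), dominance gives $M(b,b')\ge0\ge M(a,a')$. If $x_p>x_q$, the conclusions in all four cases are strict. □

**Proposition 3.** *Let $\succeq$ be a weak order on the system. Suppose that $\inf I_p\ge\sup I_q$ implies $p\succeq q$, and that $\inf I_p>\sup I_q$ implies $p\succ q$. Then some optimal solution ranks the ordinary criteria exactly by $\succeq$.*

**Proof.** The intervals of tied criteria meet pairwise, so each indifference class has a nonempty common interval. List these intervals as $K_1,\dots,K_r$, from the lowest class upward. If $p\succ q$, then $\inf I_q<\sup I_p$. Hence $\inf K_i<\sup K_l$ for $i<l$. Set $z_0=0$ and $z_i=\max\{\inf K_i,\ z_{i-1}+\tau\}$. For small $\tau>0$, the $z_i$ increase strictly and $z_i\in K_i$. Assign $z_i$ to class $i$. □

### 3.3. All rank-preserving rankings of the nonlinear BWM

We return to model (1). Put
$$\|p-q\|=\max\{|a-a'|,|b-b'|\},\qquad m(p,q)=2\max\{\xi_p,\xi_q\}.$$

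**Theorem 2.** *For any scale $S$, a weak order $\succeq$ on $S^2$ is the ranking of a rank-preserving optimal rule if and only if it satisfies the following:*

*(R1) If $d(p)\ge d(q)$, and either $p$ dominates $q$ or $\|p-q\|\ge m(p,q)$, then $p\succeq q$.*

*(R2) If $d(p)>d(q)$, and either $p$ strictly dominates $q$ or $\|p-q\|>m(p,q)$, then $p\succ q$.*

**Proof.** For model (1), conclusion (1) of Proposition 2 reads $d(p)\ge d(q)$. The inequality in conclusion (2) gives $\|p-q\|\ge2\xi^*\ge m(p,q)$. Hence (R1) and (R2) imply the hypotheses of Proposition 3 in every system. This proves sufficiency.

For necessity, we show that the required order holds in every optimal solution of the system $\{p,q\}$.

First suppose that $p$ dominates $q$. At the optimum, $t$ is an endpoint of $T_p$ or $T_q$. Otherwise it would be both endpoints of $T_0$, so that $\xi^*=0$ and all three intervals would be points. The four possibilities give:

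- lower endpoint of $T_p$: $y_p=a-\xi^*\le a'-\xi^*\le y_q$;
- upper endpoint of $T_p$: $x_p=b+\xi^*\ge b'+\xi^*\ge x_q$;
- lower endpoint of $T_q$: $x_q=b'-\xi^*\le b-\xi^*\le x_p$;
- upper endpoint of $T_q$: $y_q=a'+\xi^*\ge a+\xi^*\ge y_p$.

In each case $w_p\ge w_q$, strictly so under strict dominance.

Next suppose that $d(p)\ge d(q)$ and $\|p-q\|\ge m(p,q)$. Put $\eta=\|p-q\|/2$. The product of the coordinates of $(p+q)/2$ lies in $T_p(\eta)\cap T_q(\eta)$, and both intervals meet $T_0(\eta)$. Pairwise intersecting intervals have a common point, so $\xi^*\le\eta$. Because $b-b'\ge a-a'$, we have $2\eta=\max\{b-b',a'-a\}$. Therefore
$$x_p\ge b-\xi^*\ge b'+\xi^*\ge x_q\qquad\text{or}\qquad y_p\le a+\xi^*\le a'-\xi^*\le y_q.\tag{7}$$

The product above is an endpoint of $T_p(\eta)$ or $T_q(\eta)$ only if $p-q=\pm(2\eta,2\eta)$, which means $d(p)=d(q)$. So if $d(p)>d(q)$ and $\|p-q\|>m(p,q)$, the three intervals still meet pairwise slightly below $\eta$. Then $\xi^*<\eta$, and (7) is strict. □

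Call $p$ *reflectable* if $2\tilde p-p\in S^2$. For $S=[1,9]$, this means $\min\{a,b\}\ge1+2\xi_p$ when $ab\ge a_{BW}$, and $\max\{a,b\}\le9-2\xi_p$ when $ab\le a_{BW}$.

**Theorem 3.** *Let $\succeq$ be the ranking of a rank-preserving optimal rule of model (1).*

*(1) If $S$ is an interval, $p$ and $q$ are reflectable, and $d(p)>d(q)$, then $p\succ q$.*

*(2) If $S=\{1,\dots,9\}$, $\xi_p,\xi_q\le1$, and $d(p)>d(q)$, then $p\succeq q$. In particular, the rule never contradicts the difference ranking in a system with $\xi^*\le1$.*

*(3) If $S=[1,\infty)$ and the same order $\succeq$ is such a ranking for every value of $a_{BW}$, then $p\succeq q$ if and only if $d(p)\ge d(q)$.*

**Proof.** (1) Let $p'=2\tilde p-p$. The modified pair $\tilde p$ also fits $p'$ with deviation $\xi_p$, so $\xi_{p'}\le\xi_p$. Hence $\|p-p'\|=m(p,p')$. Since $d(p)=d(p')$, applying (R1) in both directions gives $p\sim p'$.

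Let $p^0=(y_0,x_0)$ be the positive pair with $d(p^0)=d(p)$ and $x_0y_0=a_{BW}$. Write $p=p^0+(u,u)$ and $\tilde p=p^0+(z,z)$, and suppose $u\neq0$. The product of the modified pair is $a_{BW}+u-z$, so
$$u-z=\kappa z,\qquad \kappa=x_0+y_0+z.$$
If $z\ge0$, then $\kappa\ge x_0+y_0\ge2$. Since $\kappa>x_0+z>0$, the numbers $z$ and $u$ have the same sign. If they are negative, then $\kappa>x_0+z=b+\xi_p>1$. Thus $p'=p^0+(u',u')$ with
$$u'=2z-u=-\frac{\kappa-1}{\kappa+1}\,u,\qquad 1<\kappa\le x_0+y_0+|u|.$$
So reflection moves $p$ to the opposite side of $p^0$ and strictly closer to it. All further reflections stay on the segment between $p$ and $p'$, which lies in $S^2$, and they converge geometrically to $p^0$.

Consequently, $p$ is tied with pairs arbitrarily close to $p^0$. This is trivially true if $u=0$. The same holds for $q$ and $q^0$. As $d(p)>d(q)$, the pair $p^0$ strictly dominates $q^0$. Now (R2) and transitivity give $p\succ q$.

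(2) The integers $b-b'$ and $a'-a$ have a positive sum. Either both are nonnegative, so that $p$ dominates $q$, or one is at least $2\ge m(p,q)$. Apply (R1).

(3) If $d(p)=d(q)$, take $a_{BW}$ to be the product of the coordinates of $(p+q)/2$. Then $m(p,q)\le\|p-q\|$, and (R1) gives $p\sim q$. Hence every $p$ is tied with $(K-d(p)/2,\ K+d(p)/2)$ for large $K$. For a common $K$, these pairs are strictly ordered by $d$, by (R2). □

**Remark 1.** The bound on $\xi_p,\xi_q$ in (2) cannot simply be dropped. Take $a_{BW}=9$, place all pairs with $a\ge8$ below all the others, and rank each of the two groups by $d$. Suppose $a\ge8>a'$ and $d(p)\ge d(q)$. Then $p$ does not dominate $q$, and $1\le\|p-q\|=b-b'\le b-1$. For $\eta=(b-1)/2\in[1/2,4]$,
$$(a-\eta)(b-\eta)\ge(8-\eta)(1+\eta)>9+\eta.$$
So $\xi_p>\eta$ and $\|p-q\|<m(p,q)$. This order therefore satisfies (R1) and (R2), although it differs from the difference ranking.

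### 3.4. Which min–max models can avoid rank reversal

We now allow $r\ge2$ reference criteria, with fixed judgments between some of them. Every ordinary criterion is compared with every reference, in a direction that depends only on the reference. The objective is the maximum of $|s|$ over all comparisons. Systems and rules are defined as before.

We call such a design *consistent* if some weights for the references and one ordinary criterion reproduce all judgments between references exactly, and give that ordinary criterion ratios $\rho_1,\dots,\rho_r$ in the interior of $S$. The BWM with $a_{BW}>1$ and $S\supseteq[1,a_{BW}]$ is consistent, with $\rho_1=\rho_2=\sqrt{a_{BW}}$.

Fix a consistent design and a small $\eta>0$. Define $u_i^-<\rho_i<u_i^+$ by $s(\rho_i,u_i^\pm)=\mp\eta$. These two judgments have balance point $\rho_i$, and $M(u_i^+,u_i^-)=\eta$.

A system is *$\delta$-split* if its ordinary criteria form two nonempty groups and each reference $i$ is of one of two kinds:

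- the judgments of one group are within $\delta$ of $u_i^+$, and those of the other are within $\delta$ of $u_i^-$;
- all judgments equal $\rho_i$.

At least one reference must be of the first kind. Such a reference *favors* the group whose judgments indicate greater importance. The *gap* $g_i$ is the value of $M$ at the largest and smallest judgments at reference $i$. Put $g=\max_i g_i$.

**Proposition 4.** *For sufficiently small $\delta$, suppose that all references with $g_i=g$ in a $\delta$-split system favor the same group. Then $\xi^*<g<2\eta$. Moreover, in every optimal solution some member of that group outweighs some member of the other group.*

**Proof.** Let $z_i$ be the balance point of the extreme judgments at reference $i$. Give all ordinary criteria the same weight, and choose the weight of reference $i$ so that their ratios with it equal $z_i$. As $\delta\to0$, we have $z_i\to\rho_i$ and $g\to\eta$. So the deviations between references tend to 0 and are smaller than $g$ for small $\delta$.

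All other deviations are at most $g$. Equality occurs only for extreme judgments at references with $g_i=g$. Raise the weights of the favored group slightly, and lower those of the other group slightly. Every deviation equal to $g$ decreases, so $\xi^*<g$. The optimum exists because, for small $\eta$, deviations below $2\eta$ confine all ratios to compact intervals.

Take a reference with $g_i=g$ and two criteria carrying its extreme judgments. If the ratio fitted to the larger judgment were at most that fitted to the smaller, (6) would give $g\le\xi^*$. Hence the criterion from the favored group has the larger weight. □

**Theorem 4.** *Let $s$ be a deviation function, let $a_{BW}>1$, and let $S\supseteq[1,a_{BW}]$. For the $s$-model, the following are equivalent:*

*(1) There is a rank-preserving optimal rule.*

*(2) For some $\varepsilon>0$, there is an optimal rule without rank reversal on the systems with at most six criteria and $\xi^*<\varepsilon$.*

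*(3) There are strictly increasing functions $\varphi$ and $h$ such that $M(u,v)=h(\varphi(u)-\varphi(v))$ for all $u,v>0$.*

*(4) For all $u,v>0$,*
$$M_1(u,v)M_1(v,v)+M_2(u,v)M_1(u,u)=0.\tag{8}$$

*When they hold, some optimal rule ranks the ordinary criteria by $\varphi(a_{jW})-\varphi(a_{Bj})$, where $\varphi'(u)$ can be taken proportional to $M_1(u,u)$.*

**Proof.** Under (3), the inequality $M(b,b')\ge M(a,a')$ is equivalent to $\varphi(b)-\varphi(a)\ge\varphi(b')-\varphi(a')$, and likewise for strict inequalities. Propositions 2 and 3 then give (1) and the stated ranking. Clearly (1) implies (2).

Assume (2). Take $\eta<\varepsilon/2$ small, and write $u^\pm$ for the values $u_i^\pm$, which are the same at both references. Consider chains $(v_0,v_1,v_2,v_3)$ near $(u^-,u^+,u^-,u^+)$. Since $M_1>0$, the quantities
$$v_0,\qquad \mu_i=M(v_i,v_{i-1})\quad(i=1,2,3)$$
are local coordinates. We work in an open box in these coordinates, small enough for Proposition 4 to apply.

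*Step 1: with $\mu_1,\mu_2,\mu_3$ fixed, $M(v_3,v_0)$ does not depend on $v_0$.*

Otherwise there are chains $(a_0,\dots,a_3)$ and $(b_0,\dots,b_3)$ with the same $\mu_i$ and with $M(b_3,b_0)>M(a_3,a_0)$. Decrease the three coordinates $\mu_i$ of the second chain slightly, keeping this inequality. Put $p_i=(a_i,b_i)$, and write $p\rhd q$ for $M(b,b')>M(a,a')$. Then
$$p_0\rhd p_1\rhd p_2\rhd p_3\rhd p_0 .$$

Each of these four links forms a $\delta$-split system. The reference $c_W$ favors the criterion with odd index, and $c_B$ favors the one with even index. The relation $p\rhd q$ says that the reference favoring $p$ has the strictly larger gap. By Proposition 4, every optimal solution of $\{p,q\}$ has $w_p>w_q$.

A rule without rank reversal must therefore give
$$w_{p_0}\ge w_{p_1}\ge w_{p_2}\ge w_{p_3}\ge w_{p_0}$$
in the system of all four pairs. So the four weights are equal. However, this system is also $\delta$-split. We may assume that its two gaps differ, since we can raise the largest $b_i$ slightly without destroying the cycle. Proposition 4 then excludes equal weights. All five systems have $\xi^*<\varepsilon$, which contradicts (2).

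*Step 2: construction of $\varphi$.*

Let $R=-M_2/M_1>0$. Along a level curve of $M(u,v)$ we have $du/dv=R(u,v)$. Differentiating the chain with respect to $v_0$ and using Step 1 gives
$$R(v_3,v_2)\,R(v_2,v_1)\,R(v_1,v_0)=R(v_3,v_0)$$
on an open set. By analyticity, the identity holds on all of $(0,\infty)^4$.

Since $M(v,v)=0$, we have $R(v,v)=1$. Set $v_2=v_3=1$ and $f(v)=R(1,v)$. Then $R(u,v)=f(v)/f(u)$, that is,
$$\frac{M_1(u,v)}{f(u)}+\frac{M_2(u,v)}{f(v)}=0.\tag{9}$$
Let $\varphi'=f$. The coordinates $(\varphi(u),\varphi(v))$ range over a convex set, and (9) says that $M$ is constant in the direction $(1,1)$. Hence $M=h(\varphi(u)-\varphi(v))$ with $h'>0$, which is (3).

It follows that $M_1(u,u)=h'(0)f(u)$, so (9) gives (4). Conversely, (4) is (9) with $f(u)=M_1(u,u)$, and so implies (3). □

A natural way to modify the BWM is to tolerate larger errors in larger judgments. Theorem 4 shows that very few such modifications avoid rank reversal.

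**Corollary 1.** *In the setting of Theorem 4, let $s(x,u)=(x-u)/\sigma(u)$, where $\sigma$ is positive and analytic and $0\le u\sigma'(u)\le\sigma(u)$. Rank reversal can be avoided if and only if $\sigma^2$ is a polynomial of degree at most two. In particular, for $\sigma(u)=u^\gamma$ with $0\le\gamma\le1$, it can be avoided exactly when $\gamma=0$, $1/2$ or $1$. The corresponding scores are*
$$a_{jW}-a_{Bj},\qquad \sqrt{a_{jW}}-\sqrt{a_{Bj}},\qquad a_{jW}/a_{Bj}.$$

**Proof.** The assumptions make $s$ a deviation function, with
$$M(u,v)=\frac{u-v}{\sigma(u)+\sigma(v)},\qquad M_1(u,u)=\frac1{2\sigma(u)}.$$
Writing $V=\sigma^2$, identity (8) becomes
$$V(u)-V(v)=\tfrac12(u-v)\big(V'(u)+V'(v)\big).$$
Every polynomial of degree at most two satisfies this. Conversely, differentiating twice in $u$ gives $(u-v)V'''(u)=0$. The scores follow from $\varphi'=1/\sigma$. □

With more references, no deviation function works.

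**Theorem 5.** *Take any deviation function, any consistent design with $r\ge3$ references, and any $\varepsilon>0$. There is a system with four ordinary criteria and $\xi^*<\varepsilon$ such that every optimal rule has a rank reversal between it and one of its subsystems.*

**Proof.** Take $\eta<\varepsilon/2$ small, and use the groups $\{j_1,j_2\}$ and $\{k_1,k_2\}$. At each reference $i>3$, set all judgments equal to $\rho_i$. At references 1, 2 and 3, start with judgments exactly $u_i^\pm$. Let reference 1 favor the $j$'s, and let references 2 and 3 favor the $k$'s.

At reference 2, move the judgments of $j_1$ and $k_2$ slightly toward $\rho_2$. Then move that of $k_1$ away from $\rho_2$ by a much smaller amount. At reference 3, do the same with the indices 1 and 2 interchanged. The gaps in four subsystems are then as follows.

| Subsystem | $g_1$ | $g_2$ | $g_3$ | Order forced by Proposition 4 |
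|---|---|---|---|---|
| $\{j_1,k_1\}$ | $\eta$ | $<\eta$ | $<\eta$ | $w_{j_1}>w_{k_1}$ |
| $\{k_1,j_2\}$ | $\eta$ | $>\eta$ | any | $w_{k_1}>w_{j_2}$ |
| $\{j_2,k_2\}$ | $\eta$ | $<\eta$ | $<\eta$ | $w_{j_2}>w_{k_2}$ |
| $\{k_2,j_1\}$ | $\eta$ | any | $>\eta$ | $w_{k_2}>w_{j_1}$ |

These orders form a cycle. A rule without rank reversal must therefore give equal weights to all four criteria in the full system. In that system $g>\eta=g_1$, so every reference with the largest gap favors the $k$'s. Proposition 4 gives $\xi^*<\varepsilon$ and excludes equal weights. □

### 3.5. The role of the min–max objective

Finally, replace the maximum in (1) by a sum of powers:
$$\min\ |t-a_{BW}|^\nu+\sum_j\big(|x_j-b_j|^\nu+|y_j-a_j|^\nu\big).\tag{10}$$
The case $\nu=2$ is the Euclidean model [6]. The argument below is unchanged if the first term is counted twice.

**Theorem 6.** *Let $1<\nu<\infty$, $a_{BW}>1$ and $S\supseteq[1,a_{BW}]$. There are systems with five criteria, arbitrarily close to fully consistent ones, in which deleting one criterion reverses two others. The optimal solution of (10) is unique both before and after the deletion.*

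**Proof.** The term $|x-u|^\nu$ is strictly convex in $\log x$ where $x>u/\nu$. Near a fully consistent system, all minimizers lie in the region where every ratio satisfies this bound. That region is convex in the logarithms of the weights. So the minimizer is unique, is the only stationary point in the region, and depends continuously on the judgments.

Put $\theta=1/(\nu-1)$. Differentiating with respect to the logarithms of the weights shows that stationarity is equivalent to the existence of numbers $\lambda_j$ with
$$p_j=(y_j,x_j)+\lambda_j\,(y_j^{-\theta},x_j^{-\theta}),\qquad \sum_j\operatorname{sgn}(\lambda_j)|\lambda_j|^{\nu-1}=t\operatorname{sgn}(t-a_{BW})\,|t-a_{BW}|^{\nu-1}.\tag{11}$$

Choose $x_0\ne y_0$ in $(1,a_{BW})$ with $x_0y_0=a_{BW}$. For small $\lambda>0$, put
$$q=(y_0,x_0),\qquad e=(y_0^{-\theta},x_0^{-\theta}),\qquad p^\pm=q\pm\lambda e .$$

We claim that $p^+$ and $q$ are not tied in the system $\{p^+,q\}$. If they shared the ratios $(y,x)$, then (11) would make $(y^{-\theta},x^{-\theta})$ parallel to $e$. So $(y,x)$ would be a multiple of $q$, and it would also lie on the line $q+\mathbb Re$. Since $x_0\ne y_0$, the vectors $q$ and $e$ are not parallel, and hence $(y,x)=q$. The second condition in (11) would then give $\lambda=0$, a contradiction.

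By continuity, the strict order persists when $q$ is replaced by $q'=(a_{BW}/x',x')$ with $x'$ close to $x_0$. In the system $\{p^+,p^-,q'\}$, however, (11) is solved by $t=a_{BW}$, $x_{p^+}=x_{p^-}=x_0$ and $x_{q'}=x'$. Choosing $x'$ on the appropriate side of $x_0$ reverses the order. □

## 4. Example validation

### 4.1. Numerical examples

All examples use the 1–9 scale.

**Example 1.** In [7, Example 8], $t=9$ and the ordinary criteria are $(2,4)$, $(4,4)$ and $(3,2)$. Their differences are $2$, $0$ and $-1$. Formula (4) gives $4.1623$, $3$ and $2.5414$, which agree with the values reported there.

**Example 2 (interval centers).** Let $a_{BW}=9$, $p_1=(1,5)$ and $p_2=(3,6)$. Then $\xi^*=1$, $t=10$, $I_1=[5,6]$ and $I_2=\{5\}$. Now add $p_3=(3,8)$. This gives $\xi^*=6-\sqrt{21}$, $t=9+\xi^*$ and $x_3=8-\xi^*$, with $I_1=[4.3093,6.4174]$ and $I_2=[4.5826,6.5826]$. Table 1 shows the normalized weights.

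**Table 1.** Weights before and after adding $p_3$.

| | Interval of $w_1$ | Interval of $w_2$ | $(w_1,w_2)$ from (4) |
|---|---|---|---|
| Before | [0.2381, 0.2727] | [0.2273, 0.2381] | (0.2641, 0.2300) |
| After | [0.1492, 0.2213] | [0.1580, 0.2278] | (0.2009, 0.1753) |

Both endpoints change order. Thus the ranking by interval centers, suggested in [4,7], is reversed. The difference rule keeps $c_1$ above $c_2$.

**Example 3 (linear BWM).** Let $a_{BW}=9$, $p_1=(3,1)$ and $p_2=(4,3)$. With $v=w/\xi^L$, model (3) maximizes $\sum v$ subject to deviations of at most 1. The constraints imply
$$9v_W-1\le v_B\le3v_1+1\le3v_W+4,\qquad 4v_2\le v_B+1.$$
Hence $(v_B,v_1,v_2,v_W)\le(13/2,\,11/6,\,15/8,\,5/6)$ componentwise. This vector is feasible, so it is the unique optimum, and $w_1=44/265<w_2=45/265$.

Now add $p_3=(1,5)$. The constraints imply
$$9v_W-1\le v_B\le v_3+1\le5v_W+2,\qquad v_1\le v_W+1,\qquad 4v_2\le v_B+1.$$
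In the same way, the unique optimum is $(v_B,v_1,v_2,v_3,v_W)=(23/4,\,7/4,\,27/16,\,19/4,\,3/4)$. So $w_1=28/235>w_2=27/235$, and the order is reversed.

**Example 4 (three references).** Use absolute deviations and a third reference $c_R$, with $a_{BR}=2$, $a_{RW}=4$ and $a_{BW}=8$. Let $(a_{Bj},a_{Rj},a_{jW})$ be $(5,2,3)$ for $c_1$ and $(4,1,1)$ for $c_2$. The weights
$$(w_B,w_R,w_1,w_2,w_W)\propto(85,35,21,19,10)$$
have all deviations below 1. So every optimal solution has $w_1/w_W>2>w_2/w_W$, and hence $w_1>w_2$.

Add $c_3$ with judgments $(2,4,2)$. The weights
$$(w_B,w_R,w_1,w_2,w_3,w_W)\propto(68,51,18,22,20,10)$$
have all deviations below 1.5. So every optimal solution has $w_B/w_3<3.5<w_B/w_1$ and $w_R/w_2<2.5<w_R/w_3$. This gives $w_2>w_3>w_1$, and no selection can prevent the reversal.

### 4.2. Comparative analysis and discussion with existing BWM models

**Table 2.** Rank reversal among ordinary criteria, with real-valued judgments allowed.

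| Method | Rank reversal | Ranking score | Result |
|---|---|---|---|
| Nonlinear, secondary objective [7] | Never | $a_{jW}-a_{Bj}$ | Theorem 1 |
| Nonlinear, interval centers [4] | Occurs | | Example 2 |
| Linear [4] | Occurs | | Example 3 |
| Multiplicative [5] | Avoidable | $a_{jW}/a_{Bj}$ | Theorem 4 |
| Euclidean [6] | Occurs | | Theorem 6 |
| $s=(x-u)/\sqrt u$ | Avoidable | $\sqrt{a_{jW}}-\sqrt{a_{Bj}}$ | Corollary 1 |
| $s=(x-u)/u^\gamma$, $0<\gamma<1$, $\gamma\ne1/2$ | Unavoidable | | Corollary 1 |
| Min–max, consistent design, $r\ge3$ | Unavoidable | | Theorem 5 |

Table 2 leads to three observations.

- First, the secondary objective function has a justification beyond producing a unique solution. Under the conditions of Theorem 3, a rank-preserving selection cannot contradict its ranking.
- Second, uniqueness of the optimum does not protect against rank reversal. The linear and Euclidean models reverse ranks in cases where their solutions are unique. In the nonlinear model, multiple optimal solutions leave room to keep an earlier ranking.
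- Third, no positive threshold on $\xi^*$ removes the reversals in Theorems 4 and 5, because they occur arbitrarily close to full consistency.

## 5. Conclusions and future studies

The nonlinear BWM admits an optimal rule without rank reversal, and its ranking can be read directly from the differences $a_{jW}-a_{Bj}$. We have determined all other rank-preserving rankings. For real-valued judgments, we have also identified the analytic deviation measures that allow such a rule. The property is lost with a third consistently compared reference, and when the maximum of the absolute deviations is replaced by a sum of their $\nu$-th powers, $1<\nu<\infty$.

These results concern the ranking of criteria with fixed references. They do not cover the replacement of the best or worst criterion, which requires new judgments, or the final ranking of alternatives. The general impossibility theorems use real-valued judgments, and on the 1–9 scale we have established reversals only through Examples 2–4. A classification of deviation measures on that discrete scale remains open, as does an extension of Theorem 4 to measures that are not analytic.
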